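\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\SNR}{\mathrm{SNR}}

\title{Statistical and Computational Thresholds\\ for Spatial Anomalies of General Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signal needed to locate anomalous regions on a lattice depends on the shapes that are allowed, and it has usually been studied one shape class at a time. We treat general classes, for a bounded number of anomalies with comparable mean shifts in independent sub-Gaussian noise. On the least favourable rectilinear grid with $n=N^d$ sites, the signal-to-noise threshold for consistent localization is exactly $n^{\kappa/d}$, where $\kappa\in\{0,\dots,d\}$ is a combinatorial dimension of the class. We then study computation for classes that are invariant under increasing changes of each coordinate. In the plane, every threshold is attained in polynomial time. For $d\ge3$ and fixed $\eta>0$, one polynomial-time algorithm is consistent above $n^{1-1/(2^d-2)+\eta}$ for every such class that forbids some finite pattern, without knowing the class. The exponent $1-1/(2^d-2)$ is sharp for low-degree polynomials on an explicit class, whose statistical threshold is only $n^{1-1/d}$.
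\end{abstract}

\section{Introduction}

Many anomalies are regions: a lesion in a scan, a burn scar in a satellite image, a marine heatwave in a record indexed by longitude, latitude and time. When the shift in mean is small compared with the noise, no site can be classified from its own observation. Information must be pooled, and an assumption on shape determines how much pooling is possible.

Most of the theory fixes such an assumption in advance. Examples include scan statistics for clusters (Arias-Castro et al., 2011), estimators of smooth or convex sets (Mammen and Tsybakov, 1995; Brunel, 2013), and methods for rectangular pieces (Madrid Padilla et al., 2021; Bonnerjee et al., 2026).

Wang and Zheng (2025) draw attention to the trade-off between geometric flexibility and detectability, and analyse two of its cases in the plane. If each vertical line meets an anomaly in at most $K$ segments, the critical signal-to-noise ratio (SNR) on $n$ sites is $\sqrt n$, up to logarithms. If shapes are unrestricted, an SNR of order $n$ is not enough. They suggest that weakening the segment condition makes the problem ill-posed, and they compute their estimator by an approximate search. Two questions remain. What does the whole trade-off look like? How much of it can be achieved in polynomial time?

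In this paper we show that the trade-off is discrete. For a bounded number of anomalies of comparable strength, on the least favourable grid with $n=N^d$ sites, the threshold of any shape class is one of
\[
1,\quad n^{1/d},\quad n^{2/d},\quad\dots,\quad n,
\]
with no logarithmic factor. In the plane, forbidding a single finite pattern already brings the threshold down to $\sqrt n$ or less.

Our main results concern computation. They apply to \emph{elastic} classes, those unchanged by increasing transformations of each coordinate, which include the classes of Wang and Zheng. In the plane, polynomial time costs nothing. For $d\ge3$, one algorithm handles every elastic class that forbids a pattern, once the SNR exceeds
\[
n^{1-1/(2^d-2)}
\]
by a small power of $n$. On an explicit class, low-degree polynomials fail below this exponent. For space--time data with $d=3$, the worst pattern-forbidding class therefore has statistical threshold $n^{2/3}$ and, in the low-degree sense, computational threshold $n^{5/6}$.

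The statistical theorem is a counterpart of higher-arity VC theory. The idea of rebuilding a set from lower-dimensional slices comes from the packing lemma of Chernikov and Towsner (2020, 2025), and the use of Zarankiewicz bounds from Chernikov et al.\ (2019). Related results are due to Alon et al.\ (2007), Lov\'asz and Szegedy (2010), Coregliano and Malliaris (2025) and Holzman et al.\ (2026). We prove the version that we need, because shattering inside a single slice affects a negligible share of the lattice and does not determine the threshold.

On the computational side, classes with $\kappa=1$ behave like low-rank arrays. There we adapt known spectral methods (Chatterjee, 2015; Montanari and Sun, 2018) and recover the familiar barrier of tensor PCA (Richard and Montanari, 2014; Fu and Sohn, 2026). For $\kappa\ge2$ the signal need not be close to any array of bounded rank. Our algorithm combines box norms (Gowers, 2007), iterative approximation in the manner of Frieze and Kannan (1999), and estimation by subgraph counts (Hopkins and Steurer, 2017). The lower bound joins the cumulant method of Schramm and Wein (2022) to the balanced lower bound theorem for simplicial complexes (Goff et al., 2011; Klee and Novik, 2016; Oba, 2023). The exponents agree because the patterns counted by the algorithm, stacked cross-polytopes, attain equality in that theorem.

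Section~\ref{sec:model} gives the model and defines $\kappa$. Section~\ref{sec:minimax} determines the minimax threshold. Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:hard} the computational lower bound. All proofs are in the Supplementary Material.

\section{Spatial anomalies of general shape}\label{sec:model}

\subsection{Model setup}

Fix $d\ge2$ and write $[d]=\{1,\dots,d\}$. A \emph{grid} is a product $\cS=A_1\times\dots\times A_d$ of finite subsets of $\R$. The elements of $A_i$ are the \emph{levels} of axis $i$, and $n_i=|A_i|$ is its \emph{side}. Put $n_I=\prod_{i\in I}n_i$, $n=n_{[d]}$ and $n_{\min}=\min_in_i$.

A \emph{shape class} $\cR$ is any family of subsets of $\R^d$ containing the empty set and some set with non-empty interior. Its \emph{traces} on $\cS$ are the sets $R\cap\cS$ with $R\in\cR$. We identify subsets of $\cS$ with binary arrays. After subtracting a known baseline, we observe
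\[
Y(s)=\mu(s)+\varepsilon(s),\qquad s\in\cS .
\]

\begin{assumption}[Sub-Gaussian errors]\label{a:noise}
The errors are independent, and $\E e^{t\varepsilon(s)}\le e^{t^2\sigma^2/2}$ for all $s\in\cS$ and $t\in\R$.
\end{assumption}

\begin{assumption}[Anomalies]\label{a:signal}
We have $\mu=\sum_{j=1}^{m^*}\mu_j1_{R_j^*}$, where $m^*\le M$, the sets $R_j^*$ are disjoint traces of $\cR$, and $\Delta\le|\mu_j|\le B\Delta$.
\end{assumption}

The constants $M,B\ge1$ are fixed, and $M,B,\Delta,\sigma$ are known. No minimum size or separation is required. Let $R^*=\bigcup_jR_j^*$, and define
\[
D(R,R')=\frac{|R\,\triangle\,R'|}{n},\qquad \SNR=\frac{n\Delta^2}{\sigma^2}.
\]
When each anomaly fills a fixed share of the grid, this SNR has the same order as that of Wang and Zheng (2025). An estimator is \emph{consistent} if $\E D(\widehat R,R^*)\to0$ uniformly under Assumptions~\ref{a:noise} and~\ref{a:signal}.

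\subsection{Free axes of a regional class}

For $I\subset[d]$, an \emph{$I$-cylinder} is a subset of a grid whose indicator depends only on the coordinates in $I$.

\begin{definition}[Free dimension]
A set $I\subset[d]$ is \emph{free} for $\cR$ if, for every $k$, there is a grid with all sides equal to $k$ on which every $I$-cylinder is a trace of $\cR$. Put
\[
\kappa(\cR)=\max_{I\text{ free}}|I|,\qquad n_{\cR}=\max_{I\text{ free}}n_I .
\]
\end{definition}

The empty set of axes is always free, and subsets of free sets are free.

\begin{definition}[Elastic class]
A class is \emph{elastic} if it is invariant under every map $s\mapsto(\phi_1(s_1),\dots,\phi_d(s_d))$, where the $\phi_i$ are increasing bijections of $\R$.
\end{definition}

An elastic class has the same traces, as ordered arrays, on all grids with given sides. It satisfies $\kappa(\cR)\le d-1$ exactly when some finite binary pattern is never a trace.

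The following classes are elastic.
\begin{enumerate}
\item[(a)] The class $\cR_{K,J}$ of sets that meet each line parallel to an axis in $J$ in at most $K$ intervals. It contains every cylinder whose axes avoid $J$, and no long alternating pattern along $J$. So its free sets are those disjoint from $J$, and $n_\cR=n/n_J$.
\item[(b)] Arbitrary products $E_1\times\dots\times E_d$. Here $\kappa=1$.
\item[(c)] Planar sets that show no $k\times k$ checkerboard on any grid, for a fixed $k>2K$. This class contains $\cR_{K,\{1\}}$, $\cR_{K,\{2\}}$ and all products, and it has $\kappa=1$.
\end{enumerate}

\section{Minimax detection threshold}\label{sec:minimax}

For given sides $n_1,\dots,n_d$, define
\[
\mathfrak M=\sup_{\cS}\ \inf_{\widehat R}\ \sup\ \E D(\widehat R,R^*).
\]
The outer supremum is over grids with these sides, and the inner one is over Assumptions~\ref{a:noise} and~\ref{a:signal}. For an elastic class, $\mathfrak M$ is simply the minimax risk on the regular lattice. Let $\bar\Phi$ be the standard normal tail function.

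\begin{theorem}[Minimax threshold]\label{t:minimax}
For every shape class $\cR$ there are $c,C>0$, depending only on $d,\cR,M,B$, such that
\[
\bar\Phi\Big(\tfrac12\sqrt{\SNR/n_\cR}\Big)\ \le\ \mathfrak M\ \le\ C\Big\{\Big(\frac{n_\cR}{\SNR}\Big)^c+n_{\min}^{-c}\Big\}.
\]
Hence, as $n_{\min}\to\infty$, we have $\mathfrak M\to0$ if and only if $\SNR/n_\cR\to\infty$. With equal sides, $n_\cR=n^{\kappa(\cR)/d}$.
\end{theorem}

On square grids the only thresholds are $1$, $\sqrt n$ and $n$. Example (c) shows that the segment condition can be weakened a great deal without moving the threshold.

\begin{remark}
By example (a), the threshold $n/\max_in_i$, which appears up to logarithms in Wang and Zheng (2025), belongs to the class that limits segments along the longest axis only. If segments are limited along every axis, $\SNR\to\infty$ suffices.
\end{remark}

\begin{remark}
Under size and separation conditions, a consistent $\widehat R$ also gives the number of anomalies. Suppose that each has at least $\delta$ sites and diameter at most $a$, and that they are more than $2a$ apart, with $a$ and $\delta\asymp n$ known. Join two sites of $\widehat R$ if at least $\delta/2$ sites of $\widehat R$ lie within distance $a$ of both. Suppose $|\widehat R\triangle R^*|<\delta/2$. Then each $\widehat R\cap R_j^*$ is a clique. A ball of radius $a$ meets at most one anomaly, and the balls around joined sites meet the same one. So the components with at least $\delta/2$ sites correspond one to one with the anomalies, each with error at most $|\widehat R\triangle R^*|$.
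\end{remark}

\section{Detection in polynomial time}\label{sec:alg}

From now on $\cS=[N]^d$ and $N\to\infty$.

\subsection{Consistency theory}

\begin{theorem}[Consistency]\label{t:alg}
Fix $\kappa\in\{0,\dots,d\}$ and $0<\eta<1$. There is an estimator, computable in time polynomial in $n$, that is consistent for every elastic class with $\kappa(\cR)\le\kappa$, provided that
\begin{enumerate}
\item[(i)] $\SNR\to\infty$, if $\kappa=0$;
\item[(ii)] $\SNR/\sqrt n\to\infty$, if $\kappa=1$;
\item[(iii)] $\SNR\ge n^{1-1/(2^{\kappa+1}-2)+\eta}$, if $2\le\kappa\le d-1$;
\item[(iv)] $\SNR/n\to\infty$, if $\kappa=d$.
\end{enumerate}
The estimator does not depend on $\cR$ or $M$.
\end{theorem}

For $d=2$ these conditions match Theorem~\ref{t:minimax} for every elastic class. For $d\ge3$, part (iii) with $\kappa=d-1$ covers every elastic class that forbids a pattern.

In each case we rescale the data so that $B\Delta=1/2$, construct an estimate $\hat\mu$, and output $\widehat R=\{s:|\hat\mu(s)|\ge\Delta/2\}$. Part (i) uses block averages, part (ii) a spectral projection, and part (iv) the raw data. We now describe the method for part (iii).

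\subsection{Algorithm based on stacked cubes}\label{sec:stack}

Let $r=\kappa+1\ge3$. Divide the axes into $r$ groups whose sizes $d_1,\dots,d_r$ differ by at most one. Regard $\cS$ as a product $\Omega_1\times\dots\times\Omega_r$ with $|\Omega_i|=N^{d_i}$. Every free set of axes misses a group.

We use hypergraphs with $r$ types of vertices, in which each edge has one vertex of each type. To \emph{expand} an edge $e$, add new vertices $t_1,\dots,t_r$, one of each type. For $J\subset[r]$, let $e^J$ be $e$ with its vertex of type $i$ replaced by $t_i$ for each $i\in J$. Remove $e$ and insert the $2^r-1$ edges $e^J$ with $J\ne\emptyset$. The $2^r$ tuples $e^J$, including $e$, form a \emph{cube}. A \emph{stack} with root $e$ is a hypergraph obtained from the single edge $e$ by repeated expansions.

For a stack $\Gamma$ and an array $h$, define
\[
\Gamma[h](s)=\operatorname*{average}_{\phi}\ \prod_{f\in\Gamma}h(\phi(f)).
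\]
Here $\phi$ runs over maps that send vertices of type $i$ into $\Omega_i$ and send the root to $s$. Let $\widehat\Gamma[h](s)$ be the same average over injective maps. Write $\cD h$ for $\Gamma[h]$ when $\Gamma$ is a single expansion. Expanding all edges $q$ times in succession gives the iterate $\cD^qh$.

Take $q=\lceil1/\eta\rceil$, and glue two copies of the stack for $\cD^q$ along their roots. The result $H$ is a tree of at least $2q$ cubes. Adjacent cubes are glued along one tuple, and the edges of $H$ are the tuples lying in exactly one cube. Fix an edge $e_0$ of $H$. A cube is an expansion of any one of its tuples, so rooting the tree at $e_0$ shows that
\[
\Gamma=H-e_0
\]
is a stack with root $e_0$. The algorithm uses this stack.

\medskip
\noindent\textbf{Algorithm 1.} Set $\beta=1/\log N$, $p=\beta^6$ and $g=0$. Repeat the following steps $\lceil\beta^{-4}\rceil$ times, and return $\hat\mu=g$.
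\begin{enumerate}
\item Select each site not selected before, independently with probability $p$.
\item Put $Z=(Y-g)/p$ on the newly selected sites and $Z=0$ elsewhere.
\item Replace $g$ by $g+\beta^2(\widehat\Gamma[Z]-\beta g)$, and clip its entries to $[-1/2,1/2]$.
\end{enumerate}

The size of $\Gamma$ depends only on $r$ and $\eta$, so the running time is polynomial. Its degree is large, and we make no claim of practical efficiency.

Two properties of $\Gamma$ drive the proof. Since $H$ is a doubled pattern, $\Gamma[h]$ has non-negative correlation with the residual $h=\mu-g$, whatever its shape. Also, each expansion adds $2^r-2$ noisy factors but multiplies the number of terms in the average by about $n$. A noise variance of nearly $n^{1/(2^r-2)}$ can therefore be tolerated.

\section{Computational lower bound}\label{sec:hard}

For $1\le\kappa\le d-1$, let the \emph{parity class} $\mathcal P_\kappa$ consist of the sets $\{X=1\}$ with
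\begin{equation}\label{e:parity}
X(s)=\prod_{|I|=\kappa}U_I(s_I),\qquad U_I:\R^I\to\{-1,1\}\text{ arbitrary}.
\end{equation}
This class is elastic, and every set of $\kappa$ axes is free. On a box with two levels on each of $\kappa+1$ axes and one level on the others, the product of the values of $X$ is $1$. So no set of $\kappa+1$ axes is free, and $\kappa(\mathcal P_\kappa)=\kappa$. Put
\[
b=\begin{cases}1/(2^d-2),&\kappa=d-1,\\ 2^{-\kappa},&\kappa<d-1.\end{cases}
\]

\begin{theorem}[Hard regime]\label{t:hard}
Let $1\le\kappa\le d-1$ and $\eta>0$. In \eqref{e:parity}, let the values $U_I(s_I)$ on $[N]^d$ be independent uniform signs. Let $Y=\Delta1_{\{X=1\}}+\varepsilon$, with independent $N(0,\sigma^2)$ errors. If $\SNR\le n^{1-b-\eta}$, then for every site $s_0$,
\[
\inf_f\ \E\{f(Y)-X(s_0)\}^2\ \ge\ 1-O(n^{-\eta/2}),
\]
where the infimum is over polynomials of degree at most $n^{\eta/(2d+8)}-1$.
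\end{theorem}

The constant estimate $0$ has error $1$, so these polynomials learn essentially nothing. For $d\ge3$ we have $b\le2^{-\kappa}<1-\kappa/d$. The low-degree threshold thus exceeds the statistical one at every $\kappa$ from $1$ to $d-1$. The exponents in Theorems~\ref{t:alg} and~\ref{t:hard} agree for $\kappa=1$ and $\kappa=d-1$, which covers every case with $d\le3$; see Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc|cccc}
\toprule
&\multicolumn{3}{c|}{$d=2$}&\multicolumn{4}{c}{$d=3$}\\
$\kappa$&0&1&2&0&1&2&3\\
\midrule
Statistical&$1$&$n^{1/2}$&$n$&$1$&$n^{1/3}$&$n^{2/3}$&$n$\\
Computational&$1$&$n^{1/2}$&$n$&$1$&$n^{1/2}$&$n^{5/6}$&$n$\\
\bottomrule
\end{tabular}
\caption{SNR thresholds for the worst elastic class of each free dimension. Where the rows differ, the second is up to factors $n^{\pm\eta}$, and its lower bound is for low-degree polynomials.}\label{tab}
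\end{table}

\begin{remark}
For $\kappa=d-1\ge2$ the exponent is also sharp among polynomials themselves. The product of $X$ over any cube is $1$, so $\Gamma[X]=X$. Under condition (iii), Lemma~\ref{l:var} shows that the constant-degree polynomial $\widehat\Gamma[2Y/\Delta-1](s_0)$ has vanishing mean squared error.
\end{remark}

\begin{remark}
Theorem~\ref{t:hard} is evidence of hardness in a standard restricted model, and does not exclude every polynomial-time algorithm. Particular classes may be easier than $\mathcal P_\kappa$. For $2\le\kappa\le d-2$, our bounds on the exponent of the tolerable noise variance are $1/(2^{\kappa+1}-2)$ and $2^{-\kappa}$. They differ by a factor less than two, and we do not determine the exact value.
\end{remark}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N., Fischer, E. and Newman, I. (2007). Efficient testing of bipartite graphs for forbidden induced subgraphs. \emph{SIAM J. Comput.} 37.
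\item Arias-Castro, E., Cand\`es, E. and Durand, A. (2011). Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39.
\item Bonnerjee, S., Karmakar, S. and Michailidis, G. (2026). Fast localization of anomalous patches in spatial data under dependence. arXiv:2603.27546.
\item Brunel, V.-E. (2013). Adaptive estimation of convex sets and convex polytopes from noisy data. arXiv:1211.3224.
\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43.
\item Chernikov, A., Palac\'in, D. and Takeuchi, K. (2019). On $n$-dependence. \emph{Notre Dame J. Form. Log.} 60.
\item Chernikov, A. and Towsner, H. (2020). Hypergraph regularity and higher arity VC-dimension. arXiv:2010.00726.
\item Chernikov, A. and Towsner, H. (2025). Higher-arity PAC learning, VC dimension and packing lemma. arXiv:2510.02420.
\item Coregliano, L. and Malliaris, M. (2025). Sample completion, structured correlation, and Netflix problems. arXiv:2509.20404.
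\item Erd\H{o}s, P. (1964). On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2.
\item Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.
\item Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\item Goff, M., Klee, S. and Novik, I. (2011). Balanced complexes and complexes without large missing faces. \emph{Ark. Mat.} 49.
\item Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Ann. of Math.} 166.
\item Haussler, D., Littlestone, N. and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115.
\item Holzman, R., Moran, S. and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces. arXiv:2603.24493.
\item Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.
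\item Klee, S. and Novik, I. (2016). Lower bound theorems and a generalized lower bound conjecture for balanced simplicial complexes. \emph{Mathematika} 62.
\item Lov\'asz, L. and Szegedy, B. (2010). Regularity partitions and the topology of graphons. In \emph{An Irregular Mind}. Springer.
\item Madrid Padilla, O. H., Yu, Y. and Rinaldo, A. (2021). Lattice partition recovery with dyadic CART. \emph{NeurIPS}.
\item Mammen, E. and Tsybakov, A. (1995). Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} 23.
\item Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71.
\item Oba, R. (2023). Rigidity of balanced minimal cycle complexes. arXiv:2310.05005.
\item Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. \emph{NeurIPS}.
\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.
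\item Wang, B. and Zheng, C. (2025). Optimal spatial anomaly detection. arXiv:2510.22330.
\end{list}}

\newpage
\appendix
\section*{Supplementary Material: proofs of the theorems}

Throughout, $\langle f,g\rangle=n^{-1}\sum_sf(s)g(s)$ and $\|f\|^2=\langle f,f\rangle$. Constants may change between occurrences. For $\widehat R=\{|\hat\mu|\ge\Delta/2\}$ we have
\[
D(\widehat R,R^*)\le4\|\hat\mu-\mu\|^2/\Delta^2,
\]
so the upper bounds reduce to estimating $\mu$.

\section{Structure of a shape class}

Fix $k\ge2$ such that, for every non-free $J$, no grid of side $k$ has all its $J$-cylinders among the traces of $\cR$. One $k$ serves for all $J$, because having all $J$-cylinders as traces passes to subgrids. Put $\zeta(m)=(dk^2/m)^{1/k^d}$.

\begin{lemma}[after Erd\H{o}s, 1964]\label{l:erdos}
Consider a product of $j\le d$ finite sets, each of size at least $m$. A subset that contains no product of $k$-element sets has density at most $\zeta(m)$.
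\end{lemma}

\begin{proof}
For $j=0$ the subset is empty. Otherwise let its density be $\alpha$, and draw $k$ independent uniform elements from each factor. By $j$ applications of Jensen's inequality, all $k^j$ resulting points lie in the subset with probability at least $\alpha^{k^j}\ge\alpha^{k^d}$. This requires a repeated draw, which has probability at most $dk^2/m$.
\end{proof}

We also use the one-inclusion theorem of Haussler et al.\ (1994). Let $W$ be finite, and let $\mathcal F\subset\{0,1\}^W$ have VC dimension at most $v$. Then there are maps $\psi_s:\{0,1\}^{W\setminus\{s\}}\to\{0,1\}$ such that, for each $x\in\mathcal F$, we have $\psi_s(x|_{W\setminus\{s\}})\ne x(s)$ for at most $2v$ points $s\in W$.

Assume $n_{\min}\ge k$. A \emph{$(J,m)$-box} is a subgrid with $m$ levels on each axis in $J$ and one level on each other axis. A \emph{tile} is a $(J,k)$-box with $J$ non-free. A \emph{free flat} is a subset of $\cS$ obtained by fixing the coordinates outside a free set. It has at most $n_\cR$ sites.

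Suppose that each tile $T$ is assigned a pattern $F_T\in\{0,1\}^T$. For a binary array $X$, put
\[
\gamma(X)=\frac1{n_{\min}}+\sum_{J\text{ non-free}}\mathbb P(X|_{T_J}=F_{T_J}),
\]
where $T_J$ is a uniform $(J,k)$-box.

\begin{lemma}\label{l:rebuild}
For $0<\epsilon\le1/2$ there are $L=L(d,k,\epsilon)\le\epsilon^{-C}$ and a randomized rule, not depending on $X$, with the following properties. The rule chooses at most $L$ free flats, reads $X$ on them, and returns $\widehat X$ with
\[
\E D(\widehat X,X)\le\epsilon+L\gamma(X).
\]
If $F_T$, as an ordered array, depends only on $J$, then $\widehat X$ is a Boolean combination of at most $L$ sets. Each of these is an $I$-cylinder with $I$ free or a half-space $\{s_i\le a\}$.
\end{lemma}

\begin{proof}
By induction on $|J|$ we construct a \emph{$J$-rule} for predicting $X(s)$. It draws a random seed and reads at most $L$ entries. Each entry is located by overwriting the coordinates of $s$ in $J\setminus I$, for some free $I\subset J$. The list of overwritings depends only on the seed. For uniform $s$, the error probability will be at most $\epsilon+L\gamma(X)$. The case $J=[d]$ gives the first assertion.

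If $J$ is free, read $X(s)$. Otherwise take $m=\lceil dk^2(4/\epsilon)^{k^d}\rceil$, and draw $m-1$ independent uniform levels on each axis in $J$. With the coordinates of $s$, these span a $(J,m)$-box $W$ unless a level is repeated. A repetition has probability at most $dm^2/n_{\min}$, and in that case we predict $0$. Given no repetition, $W$ is a uniform box and $s$ is uniform in $W$.

Let $\mathcal F_W$ consist of the arrays on $W$ that differ from $F_T$ on every $(J,k)$-box $T\subset W$. A union bound gives $\mathbb P(X|_W\notin\mathcal F_W)\le m^{kd}\gamma(X)$. A set shattered by $\mathcal F_W$ contains no such $T$. By Lemma~\ref{l:erdos}, the VC dimension of $\mathcal F_W$ is at most $\zeta(m)|W|$. The one-inclusion map therefore predicts $X(s)$ from the other entries of $W$, with total error probability at most
\[
2\zeta(m)+(m^{kd}+dm^2)\gamma(X),\qquad\text{where }2\zeta(m)\le\epsilon/2 .
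\]

Each of these other entries is located by overwriting a non-empty set of coordinates in $J$, leaving some $J'\subsetneq J$ unchanged. Without conditioning, its location is uniform on $\cS$. Replace its value by the prediction of a $J'$-rule with a fresh seed and accuracy $\epsilon/(2m^d)$. A union bound over the fewer than $m^d$ entries completes the induction. The recursion has depth at most $d$, so $L$ is bounded by a power of $1/\epsilon$.

If $F_T$ depends only on $J$, use the same one-inclusion maps for all $(J,m)$-boxes, identified through their orders. Given the seed, $\widehat X(s)$ then depends only on the entries read and on comparisons of the coordinates of $s$ with levels in the seed. Each entry read is a function of $s_I$ for a free $I$. Enlarging $L$ to count the comparisons proves the second assertion.
\end{proof}

\begin{lemma}\label{l:pack}
There are $c,C>0$ such that, on any grid and for $Cn_{\min}^{-c}\le\epsilon\le1/2$, every family $\cX$ of traces with pairwise distances greater than $\epsilon$ satisfies $\log|\cX|\le\epsilon^{-C}n_\cR$.
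\end{lemma}

\begin{proof}
Let $X$ be uniform on $\cX$. On each tile $T$, let $F_T$ be a least likely pattern in $\{0,1\}^T$, and let $\pi_T$ be its probability.

Fix a non-free $J$ and a product $T_0$ of $k$-element sets of levels on the axes in $J$. For each pattern $F$ on $T_0$, draw an independent copy $X_F$ of $X$. Consider the set of $t\in\prod_{i\notin J}A_i$ such that $X_F|_{T_0\times\{t\}}=F$ for every $F$. If it contained a product of $k$-element sets, all $J$-cylinders would be traces on a grid of side $k$. So its density is at most $\zeta(n_{\min})$.

Put $P=2^{k^d}$. Taking expectations, the average over $t$ of $\pi_{T_0\times\{t\}}^P$ is at most $\zeta(n_{\min})$. By Jensen's inequality,
\[
\E\gamma(X)\le n_{\min}^{-1}+2^d\zeta(n_{\min})^{1/P}.
\]

Apply Lemma~\ref{l:rebuild} with accuracy $\epsilon/8$. For suitable $c$ and $C$, we obtain $\E D(\widehat X,X)\le\epsilon/4$. Fix a seed for which this holds. At least half the members of $\cX$ are rebuilt to within $\epsilon/2$. No two of them agree on all the flats read, since they are more than $\epsilon$ apart. Hence $|\cX|\le2^{1+Ln_\cR}$.
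\end{proof}

An \emph{atom} is the intersection of a product of intervals with one $I$-cylinder for each free $I$.

\begin{lemma}\label{l:atoms}
Let $\cR$ be elastic, $\cS=[N]^d$ and $B\Delta=1/2$. For each $\epsilon>0$ there is $L$ such that, for all large $N$, every $\mu$ in Assumption~\ref{a:signal} satisfies
\[
\Big\|\mu-\sum_{l=1}^Lc_l1_{Q_l}\Big\|\le\epsilon
\]
for some atoms $Q_l$ and coefficients $|c_l|\le1$.
\end{lemma}

\begin{proof}
For each non-free $J$, elasticity gives one ordered pattern $F_J$ whose cylinder is not a trace on any grid of side $k$. Assign it to all $(J,k)$-boxes. Fix a trace $X$ and a product $T_0$ as above. The set of $t$ with $X|_{T_0\times\{t\}}=F_J$ contains no product of $k$-element sets. Hence $\gamma(X)\le1/N+2^d\zeta(N)\to0$.

By Lemma~\ref{l:rebuild}, for large $N$ each $R_j^*$ is within distance $(\epsilon/M)^2$ of a Boolean combination of boundedly many free cylinders and half-spaces. Such a combination is a disjoint union of boundedly many atoms. Multiply by $\mu_j$ and sum over $j$.
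\end{proof}

\section{Proof of Theorem \ref{t:minimax}}

\emph{Lower bound.} Take a free $I$ with $n_I=n_\cR$. By passing to a subgrid, find a grid with sides $n_1,\dots,n_d$ on which all $I$-cylinders are traces. Let $R^*$ be a uniform $I$-cylinder, let $\mu=\Delta1_{R^*}$, and take $N(0,\sigma^2)$ errors. There are $n_I$ independent fair bits, each observed $n/n_I$ times. At every site the Bayes error is $\bar\Phi\{\Delta\sqrt{n/n_I}/(2\sigma)\}$, which is the stated bound.

\emph{Upper bound.} Let $\epsilon$ be as in Lemma~\ref{l:pack}, and let $\cX$ be a maximal family of traces with pairwise distances greater than $\epsilon$. Let $\hat\mu$ be the least squares fit to $Y$ among linear combinations of at most $M$ members of $\cX$. Replacing each $R_j^*$ by a nearest member gives a candidate $\mu^\circ$ with $\|\mu^\circ-\mu\|\le MB\Delta\sqrt\epsilon$. Thus
\[
\|\hat\mu-\mu\|^2\le\|\mu^\circ-\mu\|^2+2\langle\varepsilon,\hat\mu-\mu^\circ\rangle .
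\]
The vector $\hat\mu-\mu^\circ$ lies in one of at most $|\cX|^M$ fixed subspaces of dimension at most $M+1$. By the sub-Gaussian maximal inequality, the largest squared norm of the projection of $\varepsilon$ on these subspaces has expectation at most $C\sigma^2(1+\log|\cX|)/n$. It follows that
\[
\E D(\widehat R,R^*)\le C\big(\epsilon+\epsilon^{-C}n_\cR/\SNR\big).
\]
Take $\epsilon=\max\{(n_\cR/\SNR)^{1/(C+1)},Cn_{\min}^{-c}\}$. If this exceeds $1/2$, the theorem follows from $D\le1$. \qed

\section{Proof of Theorem \ref{t:alg}}

After rescaling, $|\mu|\le1/2$, $\Delta$ is constant, and $\sigma^2\le n/\SNR$. As $D\le1$, it suffices to show that $\|\hat\mu-\mu\|\to0$ in probability, uniformly over the model. Fix $\epsilon>0$ and take $L$ from Lemma~\ref{l:atoms}. The estimators depend on neither number, so we may let $\epsilon\to0$ at the end.

\subsection{Parts (i), (ii) and (iv)}

For (iv), take $\hat\mu=Y$. Then $\E\|\hat\mu-\mu\|^2\le\sigma^2\to0$.

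For (i), cut each axis into $\ell=\lceil\min(N,\SNR)^{1/(2d)}\rceil$ nearly equal intervals, and average $Y$ over the resulting blocks. Atoms are now products of intervals, so each is constant on all but a share $O(1/\ell)$ of the blocks. The bias has norm at most $\epsilon+CL/\sqrt\ell$, and the variance is at most $\ell^d/\SNR\to0$.

For (ii), put $\tau=1/N+\sqrt n/\SNR\to0$ and $\theta=\tau^{1/(2d)}$. Fix an axis $i$. Let $A$ and $Z$ be the $N\times(n/N)$ unfoldings of $\mu/\sqrt n$ and $\varepsilon/\sqrt n$ along that axis. Let $G$ be $(A+Z)(A+Z)^\top$ with its diagonal set to zero. Let $P_i$ project on the eigenvectors of $G$ with eigenvalues at least $2\theta$. Define $\Pi=P_1\otimes\dots\otimes P_d$ and $\hat\mu=\Pi Y$.

For Euclidean unit vectors $x,y\in\R^N$, the variable $x^\top AZ^\top y$ is sub-Gaussian with variance proxy $\sigma^2/n$. Also, $x^\top ZZ^\top x$ is a sum of $n/N$ independent sub-exponential variables of scale $\sigma^2/n$. Bernstein's inequality and a net of the sphere give
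\[
\|AZ^\top\|_{\rm op}=O_P(\sigma\sqrt{N/n}),\qquad
\|ZZ^\top-\E ZZ^\top\|_{\rm op}=O_P\{\sigma^2(\sqrt n+N)/n\}.
\]
The matrix $\E ZZ^\top$ is diagonal, and the diagonal entries of $AA^\top$ are at most $1/N$. Removing a diagonal at most doubles an operator norm. Since $N\le\sqrt n$, we get $\|G-AA^\top\|_{\rm op}=O_P(\sqrt\tau)=o_P(\theta)$.

As $\operatorname{tr}AA^\top\le1$, with probability tending to one $P_i$ has rank at most $1/\theta$, and $\|A-P_iA\|_{\rm op}^2\le3\theta$. Atoms are now product sets, so $A-P_iA$ is within $\epsilon$ in Frobenius norm of a matrix of rank at most $L$. Therefore $\|A-P_iA\|_F^2\le3\theta L+\epsilon^2$. Summing over the axes,
\[
\|\mu-\Pi\mu\|\le d\,(3\theta L+\epsilon^2)^{1/2}.
\]
The range of $\Pi$ has an orthonormal basis of at most $\theta^{-d}$ product vectors. By a net on each factor, the largest Euclidean inner product of $\varepsilon$ with a unit product vector is $O_P(\sigma\sqrt N)$. Hence $\|\Pi\varepsilon\|^2=O_P(\theta^{-d}\sigma^2N/n)=O_P(\sqrt\tau)$, which proves (ii).

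\subsection{Part (iii)}

We use the $r$ grouped coordinates and the stack $\Gamma$ of Section~\ref{sec:stack}. The box norm is defined by $\|h\|_\square^{2^r}=\langle h,\cD h\rangle$. Applying the Cauchy--Schwarz inequality $r$ times gives the standard bound (Gowers, 2007)
\begin{equation}\label{e:gcs}
|\langle h,f_1\cdots f_r\rangle|\le\|h\|_\square
\end{equation}
whenever $|f_i|\le1$ and $f_i$ does not depend on the $i$th coordinate. The indicator of an atom is such a product, since every free set and every single axis misses a group. Lemma~\ref{l:atoms} therefore gives
\begin{equation}\label{e:anti}
\langle h,\mu\rangle\le\epsilon+L\|h\|_\square\qquad\text{if }|h|\le1 .
\end{equation}

\begin{lemma}\label{l:pos}
If $|h|\le1$, then $\langle h,\Gamma[h]\rangle\ge\|h\|_\square^{a}$, where $a=2^{(r+1)q}$.
\end{lemma}

\begin{proof}
Both $\langle h,\Gamma[h]\rangle$ and $\|\cD^qh\|^2$ equal the average of $\prod_{f\in H}h(\phi(f))$ over all maps $\phi$ that respect types. The array $\cD h$ is bounded by $1$ and is an average of products of the kind in \eqref{e:gcs}. Hence
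\[
\|\cD h\|_\square\ge\|\cD h\|^2\ge\langle h,\cD h\rangle^2=\|h\|_\square^{2^{r+1}}.
\]
Apply this to $h,\cD h,\dots,\cD^{q-1}h$ in turn.
\end{proof}

Put $\nu=n^{1/(2^r-2)}$. Give each vertex of type $i$ the weight $w_i=(2^r-2)d_i/d$, so that $|\Omega_i|=\nu^{w_i}$. For a set $W$ of vertices of a stack, let $w(W)$ be the total weight of its non-root vertices.

\begin{lemma}\label{l:sparse}
In any stack, a set $W$ of vertices contains at most $w(W)$ edges, unless it is the whole vertex set. In that case it contains at most $w(W)+1$ edges.
\end{lemma}

\begin{proof}
The $r$ weights sum to $2^r-2$. We first check that any $j$ of them, with $1\le j<r$, sum to at least $2^j-1$. The group sizes differ by a factor of at most two, so the sum is at least $(2^r-2)j/(2r-j)$. For $j=1$, use $2^r-2\ge2r-1$, which holds as $r\ge3$. For $j\ge2$, use
\[
2^r-2\ge2^{r-j}(2^j-1),\qquad (2r-j)/j\le1+r-j\le2^{r-j}.
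\]

We now induct on the number of expansions. The claim is clear for a single edge. Otherwise the first expansion adds $t_1,\dots,t_r$, and the stack is the union of $2^r-1$ smaller stacks $\Gamma_J$ rooted at the edges $e^J$. Their sets of non-root vertices are disjoint. By induction, the number of edges in $W$ is at most the weight of $W$ in these sets, plus the number of $J$ for which $W$ contains all of $\Gamma_J$.

If $W$ contains $j<r$ of the $t_i$, the latter number is at most $2^j-1$, and so at most their weight. If $W$ contains all the $t_i$, it is at most their weight $2^r-2$, unless $W$ contains every $\Gamma_J$. In that case $W$ is the whole vertex set, and the excess is one.
\end{proof}

\begin{lemma}\label{l:var}
Let $Z$ have independent entries, with mean array $h$ satisfying $|h|\le1$ and with variances at most $u=\nu^{1-\eta/2}$. Then, uniformly in $s$,
\[
\E\widehat\Gamma[Z](s)=\Gamma[h](s)+O(1/N),\qquad
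\operatorname{Var}\widehat\Gamma[Z](s)=O(\nu^{-\eta^2/4}).
\]
\end{lemma}

\begin{proof}
An injective map sends distinct edges to distinct sites, and all but a share $O(1/N)$ of maps are injective. This gives the mean.

Write $Z=h+\xi$ and expand the product. The centred statistic is a sum of boundedly many terms, one for each non-empty set $\mathcal E$ of edges carrying a factor $\xi$. In the second moment of this term, a pair of maps $\phi,\phi'$ contributes zero unless $\phi(\mathcal E)=\phi'(\mathcal E)$. In that case it contributes at most $u^{|\mathcal E|}$.

Let $W$ be the set of vertices covered by $\mathcal E$. The equality forces $\phi'$ to send each non-root vertex of $W$ into the image of $\phi$. This holds for a share $O(\nu^{-w(W)})$ of pairs. Every edge has a non-root vertex, so $w(W)\ge1$. The total weight of $\Gamma$ is at least $2q\ge2/\eta$, so Lemma~\ref{l:sparse} gives $|\mathcal E|\le(1+\eta/2)w(W)$. Therefore
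\[
u^{|\mathcal E|}\nu^{-w(W)}\le\nu^{-\eta^2w(W)/4}\le\nu^{-\eta^2/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Consider one round of Algorithm 1, and put $h=\mu-g$, so that $|h|\le1$. Condition on the earlier selections and on the data at those sites. The entries of $Z$ are then independent. Their mean is $h'$, which equals $0$ on sites selected earlier and $h$ elsewhere. Condition (iii) gives $\sigma^2\le\nu^{1-\eta}$, so for large $N$ their variances are at most $(1+\sigma^2)/p\le\nu^{1-\eta/2}$. Thus Lemma~\ref{l:var} applies.

The expected share of sites selected earlier is at most $2\beta^2$. Replacing $h'$ by $h$ one edge at a time changes $\langle h,\Gamma[h']\rangle$ by at most a constant times that share. Writing $U=\widehat\Gamma[Z]-\beta g$ and using $g=\mu-h$, we obtain $\E\|U\|^2\le C$ and
\[
\E\langle h,U\rangle\ge\E\big\{\langle h,\Gamma[h]\rangle-\beta\langle h,\mu\rangle+\beta\|h\|^2\big\}-C\beta^2 .
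\]

For large $N$, every $h$ with $|h|\le1$ satisfies
\[
\langle h,\Gamma[h]\rangle-\beta\langle h,\mu\rangle\ge-2\epsilon\beta .
\]
If $\|h\|_\square\le\epsilon/L$, this follows from \eqref{e:anti} and Lemma~\ref{l:pos}. Otherwise Lemma~\ref{l:pos} gives $\langle h,\Gamma[h]\rangle\ge(\epsilon/L)^a\ge\beta\ge\beta\langle h,\mu\rangle$.

Clipping cannot increase the distance to $\mu$. So the value $x_t$ of $\E\|\mu-g\|^2$ after $t$ rounds satisfies
\[
x_{t+1}\le\E\|h-\beta^2U\|^2\le(1-2\beta^3)x_t+4\epsilon\beta^3+C\beta^4 .
\]
After $\lceil\beta^{-4}\rceil$ rounds, $\E\|\hat\mu-\mu\|^2\le e^{-2/\beta}+2\epsilon+C\beta$. Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{t:hard}}

Call a finite set $z$ of sites a \emph{$\kappa$-cycle} if, for every $I$ with $|I|=\kappa$, each value of $s_I$ occurs an even number of times in $z$. Under the prior,
\begin{equation}\label{e:mom}
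\E\prod_{s\in z}X(s)=1\{z\text{ is a }\kappa\text{-cycle}\}.
\end{equation}
Call $S$ \emph{separable} if it has a partition into non-empty sets $S_1,S_2$ such that $z\cap S_1$ and $z\cap S_2$ are $\kappa$-cycles for every $\kappa$-cycle $z\subset S$. The moments \eqref{e:mom} then factorize, so $X|_{S_1}$ and $X|_{S_2}$ are independent.

If $S$ is inseparable and $|S|\ge2$, each of its sites lies in a $\kappa$-cycle inside $S$. Otherwise that site could be split off. Let $V=V(S)$ be the total number of levels used by $S$ on all axes. A \emph{slice} of $S$ is the set of its sites at one of these levels, viewed in the product of the other $d-1$ axes.

\begin{lemma}\label{l:easy}
If $S$ is inseparable and $|S|\ge2$, then $V\le d\,2^{-\kappa}|S|$.
\end{lemma}

\begin{proof}
A non-empty $j$-cycle has at least $2^{j+1}$ sites. For $j=0$ this holds because its size is even. For $j\ge1$ it has two distinct sites, and hence two non-empty slices on some axis. Each slice is a $(j-1)$-cycle, so the claim follows by induction. Every slice of $S$ contains a non-empty $(\kappa-1)$-cycle, and so has at least $2^\kappa$ sites. The slice sizes sum to $d|S|$.
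\end{proof}

For $\kappa=d-1$ we need a sharper bound. Regard a site as a $(d-1)$-simplex whose vertices are its $d$ levels, with levels on different axes treated as distinct. The $\kappa$-cycles are then the sets meeting every axis-parallel line evenly, which are the simplicial cycles modulo $2$.

We use Corollary 4.4 of Oba (2023). A non-zero simplicial $(d-1)$-cycle with coefficients in an abelian group is \emph{minimal} if its restriction to a non-empty proper subset of its support is never a cycle. Suppose that $d\ge3$, and that the graph of the support of a minimal cycle is $d$-colourable, with $V$ vertices and $E$ edges. Then
\begin{equation}\label{e:oba}
2E\ge3(d-1)V-2d(d-1).
\end{equation}

\begin{lemma}\label{l:lbt}
Let $\kappa=d-1$ and $\rho_d=(2^d-2)/d$. If $S$ is inseparable and $|S|\ge2$, then $|S|\ge\rho_d(V-d)+2$.
\end{lemma}

\begin{proof}
For $d=2$ the claim is $|S|\ge V$, which is Lemma~\ref{l:easy}. For $d\ge3$ we induct on $d$ by averaging over vertex links, as in the McMullen--Perles--Walkup reduction. We allow arbitrarily many levels on each axis.

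First we make all slices inseparable. Suppose that a slice on axis $i$ separates into $P_1$ and $P_2$, and move $P_2$ to an unused level of that axis. A subset of $S$ is a cycle exactly when its slices on axis $i$ are cycles and it meets each line parallel to axis $i$ evenly. The move preserves the first condition by the choice of $P_1,P_2$, and does not affect the second. So it preserves $|S|$ and inseparability, and it increases $V$. As $V\le d|S|$, the process stops. It suffices to prove the bound for the resulting set.

Next, \eqref{e:oba} applies to $S$, as Oba observes for connected simplicial matroids. Let $z_1,\dots,z_m$ be the cycles inside $S$, and give the site $s$ the coefficient $(1\{s\in z_j\})_{j\le m}\in\mathbb F_2^m$. This is a cycle with support $S$, and inseparability says that it is minimal. The axes colour its graph properly.

The slice $S_a$ at a level $a$ is inseparable, has at least two sites, and uses $\deg(a)$ levels. By induction and \eqref{e:oba},
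\begin{align*}
d|S|=\sum_a|S_a|&\ge\rho_{d-1}\{2E-(d-1)V\}+2V\\
&\ge(2^d-4)(V-d)+2V=(2^d-2)(V-d)+2d.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
By Lemmas~\ref{l:easy} and~\ref{l:lbt}, every non-empty inseparable $S$ satisfies
\begin{equation}\label{e:levels}
V(S)-d\le db\,(|S|-1).
\end{equation}
(For a single site both sides are zero.)

An affine change of the data gives $\lambda X$ plus standard Gaussian noise, where $\lambda^2=\Delta^2/(4\sigma^2)\le n^{-b-\eta}$. For a random signal $\Theta$ in such noise and a scalar function $x$ of $\Theta$, Schramm and Wein (2022, Theorem 2.2) prove that
\[
\inf_{\deg f\le Q}\E\{f(Y)-x\}^2\ge\E x^2-\sum_{|\alpha|\le Q}c_\alpha^2/\alpha! .
\]
Here $c_\alpha$ is the joint cumulant of $x$ and $\alpha_s$ copies of $\Theta(s)$ for each $s$. Take $\Theta=\lambda X$ and $x=X(s_0)$, which has mean zero. The sum is at most
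\[
\sum_{j=1}^Q\lambda^{2j}\sum_{s_1,\dots,s_j}\operatorname{cum}\{X(s_0),\dots,X(s_j)\}^2 .
\]

A cumulant vanishes if its variables split into two independent groups. So only tuples with $\{s_0,\dots,s_j\}$ inseparable contribute. To specify such a tuple, choose its pattern of equal coordinates on each axis, in at most $(j+1)^{dj}$ ways. Then choose the levels not used by $s_0$. By \eqref{e:levels} there are at most $N^{dbj}=n^{bj}$ choices.

By the moment--cumulant formula, each cumulant has absolute value at most $(j+1)^{j+1}\le(j+1)^{2j}$. If $Q+1\le n^{\eta/(2d+8)}$, the whole sum is therefore at most
\[
\sum_{j=1}^Q\big\{(j+1)^{d+4}\lambda^2n^b\big\}^j\le\sum_{j\ge1}n^{-\eta j/2}=O(n^{-\eta/2}).\qedhere
\]
\end{proof}

\end{document}
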